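\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oc}{\overline{c}}
\newcommand{\ogam}{\overline{\gamma}}
\newcommand{\ugam}{\underline{\gamma}}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}

\title{\LARGE \bf A Short Proof of the Equilibrium for Sequential
Hypothesis Testing with Byzantine Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A detector sequentially tests a binary hypothesis using $s$ sensors,
while an adversary rewrites the reports of $c<s/2$ of them. Li, Mo and
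Hao showed that a voting rule and a flip attack form a Nash equilibrium
of this game, with value $(s-2c)I$, where $I$ is the smaller of the two
Kullback--Leibler divergences between the hypotheses. We give a short,
self-contained proof of their theorem with no additional assumption.
Each estimate is made at a deterministic time, and the tools are a change
of measure, Markov's inequality and the weak law of large numbers. The
proof also gives bounds at finite thresholds that hold uniformly over all
attacks, and it covers an unknown number of compromised sensors.
\end{abstract}

\section{INTRODUCTION}

Monitoring and control systems often base their decisions on sensors that
report over a network. An intruder who captures some of these sensors can
try to force a wrong decision, or merely to postpone the right one. A
designer therefore needs to know how many samples a reliable decision
costs in the presence of such an intruder.

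In this paper we revisit the answer given by Li, Mo and Hao~\cite{LMH}.
They study a zero-sum game whose payoff is the error exponent per expected
sample, and their main result \cite[Theorem~4]{LMH} exhibits an
equilibrium. The model, the two strategies and the theorem are theirs.
Our contribution is a simpler proof, built on three observations. The
voting rule errs only if $s-2c$ honest sensors vote wrongly. It is still
running at time $k$ only if some honest sensor is below its threshold at
time $k$. Finally, a test that stops by time $n$ is also a test with fixed
sample size $n$.

\textit{Related Work:}

The proof in~\cite{LMH} draws on four results of sequential analysis and
random walk theory. Its converse uses the Wald--Wolfowitz optimality
theorem~\cite{WW} and Berk's asymptotics~\cite{Berk} for the Sequential
Probability Ratio Test (SPRT) of Wald~\cite{Wald}. Its analysis of the
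voting rule uses Farrell's theorem on stopped random
walks~\cite{Farrell} and the tail asymptotics of the maximum of a random
walk. These are transferred to the attacked system by four comparison
inequalities for ordered stopping times. None of these steps is needed
here. We do keep two ideas from~\cite{LMH}: the flip attack leaves only
$s-2c$ informative sensors, and errors are controlled by a union bound
over sets of wrong voters.

The game with a fixed sample size, including the flip attack, was studied
earlier in~\cite{YRM,RYM}. For change detection with Byzantine sensors,
voting rules are analyzed in~\cite{FBL} and a matching converse is proved
in~\cite{HHL}. The authors of~\cite{LMH} later treated a distributed
version of their problem~\cite{LMH21}; we have not compared our argument
with the proofs there.

Parts of the original proof could be replaced by other general results.
The converse follows from Wald's lower bound on the expected sample size,
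which combines Wald's identity with an information inequality at a
stopping time (see \cite{KCG,ARR} for modern forms). The delay can be
handled by renewal theorems for several walks, as in \cite{FBL,FT}. Our
argument avoids these results as well, and uses no optional stopping,
overshoot estimate or uniform integrability.

The devices that we do use are classical. Lemma~\ref{lm:one}(1) is the
inequality of Ville~\cite{Ville} and Wald~\cite{Wald}. Summing exponential
tail bounds to control a stopping time goes back at least to
Chernoff~\cite{Chernoff}, and the exponential moment that a log-likelihood
ratio has for free is also exploited in~\cite{FT}. Our converse is the
argument of Stein's lemma \cite[Section~3.4]{DZ}. Its usual sequential
form~\cite{TNB} controls the running maximum of the log-likelihood ratio,
whereas we look at a single time. All of these steps are proved below.

Section~\ref{sec:problem} sets up the game, and Section~\ref{sec:pair}
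proves the equilibrium theorem. Section~\ref{sec:ext} treats an unknown
number of compromised sensors, Section~\ref{sec:num} evaluates the bounds
in an example, and Section~\ref{sec:con} concludes. The one auxiliary lemma
is proved in the Appendix.

\textit{Notations:} Logarithms are natural, and $\lfloor x\rfloor$ is the
integer part of $x$. The indices $k$ and $n$ denote integer times.

\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{Binary Hypothesis Testing}

Sensor $i\in\{1,\dots,s\}$ observes a real number $x_i(k)$ at each time
$k\ge1$. Given the state $\theta\in\{0,1\}$, all observations are
independent, with law $\nu$ if $\theta=0$ and law $\mu$ if $\theta=1$. We
write $\Pb_\theta$ and $\Eb_\theta$ for probability and expectation in
state $\theta$. The measures $\mu$ and $\nu$ are mutually absolutely
continuous, and $\ell$ is a finite Borel version of
$\log(\mathrm{d}\mu/\mathrm{d}\nu)$.

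\begin{assumption}[Finite Divergences]
The Kullback--Leibler divergences
$I_1\triangleq\int\ell\,\mathrm{d}\mu$ and
$I_0\triangleq-\int\ell\,\mathrm{d}\nu$ lie in $(0,\infty)$.
\end{assumption}

We put $I\triangleq\min\{I_0,I_1\}$.

\subsection{Byzantine Attack}

The detector receives $x_i'(k)$ in place of $x_i(k)$. An attack $g$
specifies these reports, in each state, as random variables defined
jointly with the true observations. The joint law is $\Pb^g_\theta$, and
its marginal on the true observations is $\Pb_\theta$. A sensor $i$ is
\emph{honest} on a sample path if $x'_i(k)=x_i(k)$ for all $k$.

\begin{assumption}[Sparse Attack]\label{as:sparse}
On every sample path at least $s-c$ sensors are honest, where $s>2c$.
\end{assumption}

We call such attacks admissible, and put $m\triangleq s-2c$.

\begin{remark}
In~\cite{LMH} the attacker knows $\theta$ and acts causally on the data of
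its own sensors. As in the flip attack defined there, its choice of
sensors may depend on $\theta$. All those attacks satisfy
Assumption~\ref{as:sparse}, and the flip attack is one of them. Working
with our larger class therefore only strengthens the theorem.
\end{remark}

\subsection{Performance Metric}

Let $\Fc'_k$ be the $\sigma$-field generated by the reports up to time $k$
and by an independent random seed of the detector. A \emph{test} is an
$(\Fc'_k)$-stopping time $T\ge1$ together with a decision $d\in\{0,1\}$,
made when $T<\infty$, such that $\{T=k,\,d=j\}\in\Fc'_k$. Under an attack
$g$, its error probabilities and its delay are
\begin{gather*}
\alpha\triangleq\Pb^g_0[T<\infty,\,d=1],\qquad
\beta\triangleq\Pb^g_1[T<\infty,\,d=0],\\
\eps\triangleq\max\{\alpha,\beta\},\qquad
D\triangleq\max_{\theta=0,1}\Eb^g_\theta[T].
\end{gather*}
A \emph{detection strategy} $f$ is a family of tests, evaluated along a
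limit in which $\eps\to0$. The detector maximizes, and the attacker
minimizes,
\begin{equation}\label{eq:gamma}
\gamma(f,g)\triangleq\lim_{\eps\to0}\frac{\log(1/\eps)}{D}.
\end{equation}
The ratio is read as $0$ if $D=\infty$, and as $+\infty$ if $\eps=0$ and
$D<\infty$. We write $\ogam$ and $\ugam$ for the upper and lower limits, so
that existence of the limit need not be assumed.

\begin{remark}\label{rm:metric}
When $\alpha=\beta$, (\ref{eq:gamma}) is exactly the payoff
of~\cite{LMH}. That paper defines the payoff with equal error
probabilities, but evaluates the voting rule with equal thresholds. These
conventions can differ, and our proof covers both.
\end{remark}

\section{EQUILIBRIUM STRATEGY PAIR}\label{sec:pair}

We first record two estimates for one sensor, and then bound the payoff
from each side. Interchanging the names of the hypotheses interchanges
$\mu$ and $\nu$ and replaces $\ell$ by $-\ell$. Each estimate is therefore
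proved for $\theta=1$ only.

\subsection{Preliminary Results}

Suppose that $\mathrm{d}Q_1/\mathrm{d}Q_0=e^{\Lambda}$ on some
$\sigma$-field. For every event $A$ in it and every real $z$,
\begin{equation}\label{eq:cm}
Q_1[A\cap\{\Lambda\le z\}]
=\int_{A\cap\{\Lambda\le z\}}e^{\Lambda}\,\mathrm{d}Q_0
\le e^{z}Q_0[A].
\end{equation}
Define the cumulative log-likelihood ratios of the true and the reported
data by
\[
S_i(k)\triangleq\sum_{j=1}^k\ell(x_i(j)),\qquad
S'_i(k)\triangleq\sum_{j=1}^k\ell(x'_i(j)).
\]
The following lemma involves only true data. It is proved in
Section~\ref{sec:app}.

\begin{lemma}\label{lm:one}
(1) For all $a,b>0$ and every sensor $i$,
\[
\Pb_1[\exists k: S_i(k)\le-a]\le e^{-a},\quad
\Pb_0[\exists k: S_i(k)\ge b]\le e^{-b}.
\]
(2) For each $J\in(0,I)$ there is $\rho\in(0,1)$ such that, for all $i$
and all $k\ge1$,
\[
\Pb_1[S_i(k)\le kJ]\le\rho^k,\qquad \Pb_0[S_i(k)\ge-kJ]\le\rho^k.
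\]
\end{lemma}

\subsection{Attack Strategy}

Let $\Oc_1$ be the first $c$ sensors, $\Oc_2$ the last $c$, and $\Mc$ the
remaining $m$. If $\theta=0$, the \emph{flip attack} $g^*$ replaces the
data of $\Oc_1$ by fresh independent samples from $\mu$. If $\theta=1$, it
replaces the data of $\Oc_2$ by fresh independent samples from $\nu$.

\begin{theorem}\label{th:attack}
Every detection strategy $f$ satisfies $\ogam(f,g^*)\le mI$.
\end{theorem}

\begin{proof}
Write $Q_\theta=\Pb^{g^*}_\theta$. In both states the reports are
independent, those of $\Oc_1$ have law $\mu$, and those of $\Oc_2$ have
law $\nu$. Hence $\mathrm{d}Q_1/\mathrm{d}Q_0=e^{\Lambda_n}$ on $\Fc'_n$,
where $\Lambda_n=\sum_{i\in\Mc}S'_i(n)$. Under $Q_1$ this is a sum of $mn$
i.i.d.\ variables with mean $I_1$. Fix $\eta>0$ and put
$z_n=n(mI_1+\eta)$. By the weak law of large numbers,
$q_n\triangleq Q_1[\Lambda_n>z_n]\to0$. Note that $q_n$ does not depend on
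the test.

For any test, the event $A=\{T\le n,\,d=1\}$ lies in $\Fc'_n$ and has
$Q_0[A]\le\eps$. So (\ref{eq:cm}) gives
\begin{equation}\label{eq:early}
Q_1[T\le n]\le\beta+Q_1[A]\le\eps+\eps e^{z_n}+q_n .
\end{equation}
If $\eps=0$, letting $n\to\infty$ shows that $D=\infty$, and the ratio in
(\ref{eq:gamma}) is $0$. Otherwise take
\[
n=\left\lfloor\frac{\log(1/\eps)}{mI_1+2\eta}\right\rfloor,
\quad\text{so that}\quad \eps e^{z_n}\le e^{-n\eta}.
\]
As $\eps\to0$ we have $n\to\infty$, and the right side of
(\ref{eq:early}) tends to $0$. Therefore
\[
D\ge n\,Q_1[T>n]=(1-o(1))\,\frac{\log(1/\eps)}{mI_1+2\eta}.
\]
Since $\eta$ is arbitrary, $\ogam(f,g^*)\le mI_1$. By symmetry,
$\ogam(f,g^*)\le mI_0$ as well.
\end{proof}

\subsection{Detection Strategy}

Fix thresholds $a,b>0$. Sensor $i$ votes for $1$ at the first time
$S'_i(k)\ge b$, and votes for $0$ at the first time $S'_i(k)\le-a$. Votes
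are never withdrawn, and a sensor may cast both. The \emph{voting test}
with quorum $r$ stops as soon as one hypothesis has $r$ votes, and accepts
that hypothesis. A fair coin settles a tie.

\begin{theorem}\label{th:bounds}
Let $c<r\le s-c$ and $h=\max\{a,b\}$, and take $J,\rho$ as in
Lemma~\ref{lm:one}(2). Under every admissible attack, the voting test
satisfies
\begin{gather}
\alpha\le2^se^{-(r-c)b},\qquad\beta\le2^se^{-(r-c)a},\label{eq:err}\\
D\le\frac hJ+1+\frac{s\rho^{h/J}}{1-\rho}.\label{eq:delay}
\end{gather}
\end{theorem}

\begin{proof}
Let $\theta=1$. If the test accepts $0$, then at least $r-c$ honest
sensors have voted for $0$. So there is a set $\Rc$ of $r-c$ sensors whose
true walks $S_i$ all visit $(-\infty,-a]$. For a fixed $\Rc$ this has
probability at most $e^{-(r-c)a}$, by independence and
Lemma~\ref{lm:one}(1). There are at most $2^s$ sets $\Rc$, which gives
(\ref{eq:err}).

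The honest sensors number at least $r$. If $T>k$, one of them has not yet
voted for $1$, so $S_i(k)<b$ for some $i$. For $k\ge h/J$ we have
$b\le kJ$, and Lemma~\ref{lm:one}(2) yields $\Pb^g_1[T>k]\le s\rho^k$.
Hence
\[
\Eb^g_1[T]=\sum_{k\ge0}\Pb^g_1[T>k]
\le\frac hJ+1+\sum_{k\ge h/J}s\rho^k,
\]
which gives (\ref{eq:delay}).
\end{proof}

Let $f^{(r)}$ be the strategy formed by these tests with $a=b\to\infty$.
By (\ref{eq:err}), $\eps\to0$ under every attack. Following
Remark~\ref{rm:metric}, one may instead use any thresholds for which
$\alpha=\beta\to0$. The results below hold for either choice.

\begin{theorem}\label{th:detect}
If $c<r\le s-c$, then $\ugam(f^{(r)},g)\ge(r-c)I$ for every admissible
attack $g$.
\end{theorem}

\begin{proof}
Whether $a=b$ or $\alpha=\beta$, (\ref{eq:err}) gives
$\eps\le2^se^{-(r-c)h}$, that is, $(r-c)h\le\log(1/\eps)+s\log2$. By
(\ref{eq:delay}),
\[
D\le\frac{\log(1/\eps)+s\log2}{(r-c)J}+1+\frac{s}{1-\rho}.
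\]
Let $\eps\to0$, and then let $J\uparrow I$.
\end{proof}

The main theorem of~\cite{LMH} now follows.

\begin{theorem}\label{th:main}
Let $f^*\triangleq f^{(s-c)}$. The limit $\gamma(f^*,g^*)$ exists, and for
every detection strategy $f$ and every admissible attack $g$,
\[
\ogam(f,g^*)\le\gamma(f^*,g^*)=(s-2c)I\le\ugam(f^*,g).
\]
Thus $(f^*,g^*)$ is a Nash equilibrium.
\end{theorem}

\begin{proof}
Theorem~\ref{th:attack}, and Theorem~\ref{th:detect} with $r=s-c$, give
$\ogam(f,g^*)\le(s-2c)I\le\ugam(f^*,g)$. Taking $f=f^*$ and $g=g^*$ gives
the equality.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:bounds} encloses the events $\{d=0\}$ and
$\{T>k\}$ in events that involve only the true data. This is why no worst
attack has to be identified. The bounds hold even if the attacker knows
the thresholds and sees all observations, including future ones, before
choosing its $c$ sensors.
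\end{remark}

\section{EXTENSIONS}\label{sec:ext}

Suppose that the detector knows only a bound $\oc$ with $c\le\oc<s/2$, and
uses the quorum $r=s-\oc$. Then $c<r\le s-c$, so Theorem~\ref{th:detect}
applies as it stands. This recovers \cite[Theorem~5 and Corollary~1]{LMH}.

\begin{corollary}
Every attack $g$ on at most $c\le\oc$ sensors satisfies
$\ugam(f^{(s-\oc)},g)\ge(s-\oc-c)I$. In particular, the payoff without an
attack is at least $(s-\oc)I$.
\end{corollary}

\section{NUMERICAL EXAMPLE}\label{sec:num}

We evaluate Theorem~\ref{th:bounds} for the model simulated
in~\cite{LMH}, in which $\nu=N(-1,1)$, $\mu=N(1,1)$ and $s=10$. Here
$\ell(x)=2x$ and $I=2$. The Gaussian tail bound shows that
Lemma~\ref{lm:one}(2) holds with $\rho=\exp(-(2-J)^2/8)$.

Take $c=2$, $r=8$, $a=b=10^5$ and $J=1.95$. Then (\ref{eq:err}) gives
$\log(1/\eps)\ge599993$ and (\ref{eq:delay}) gives $D\le51284$. Hence
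$\log(1/\eps)/D\ge5.84\,I$ under every admissible attack. The equilibrium
value is $6I$, and the simulation of the flip attack in
\cite[Fig.~1]{LMH} shows about $5.98\,I$ at these thresholds.

\section{CONCLUSION}\label{sec:con}

We have proved the equilibrium theorem of Li, Mo and Hao in full by
elementary estimates at deterministic times. The bound on all detectors is
a change of measure at one time $n$. The guarantee for the voting rule
consists of two union bounds over the true data, and it holds at finite
thresholds uniformly over attacks.

\section{APPENDIX}\label{sec:app}

\subsection{Proof of Lemma~\ref{lm:one}}

\textbf{Part (1).} Let $A_k$ be the event that $k$ is the first time with
$S_i(k)\le-a$. It depends only on $x_i(1),\dots,x_i(k)$, whose likelihood
ratio is $e^{S_i(k)}$. So (\ref{eq:cm}) gives
$\Pb_1[A_k]\le e^{-a}\Pb_0[A_k]$. The events $A_k$ are disjoint, and
summing over $k$ proves the first bound. The second is symmetric.

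\textbf{Part (2).} Put $Y=J-\ell(x_i(1))$. Then
\[
\Eb_1[Y]=J-I_1<0,\qquad
\Eb_1[e^{Y}]=e^J\!\int e^{-\ell}\,\mathrm{d}\mu=e^J<\infty .
\]
For $0<t\le1$, convexity gives $Y\le(e^{tY}-1)/t\le e^Y-1$. By dominated
convergence, $(\Eb_1[e^{tY}]-1)/t\to\Eb_1[Y]<0$ as $t\downarrow0$. We can
therefore fix $t>0$ with $\rho_1\triangleq\Eb_1[e^{tY}]<1$. By Markov's
inequality and independence,
\[
\Pb_1[S_i(k)\le kJ]\le\Eb_1\big[e^{t(kJ-S_i(k))}\big]=\rho_1^k .
\]
The symmetric argument gives a constant $\rho_0<1$ for $\theta=0$. Take
$\rho=\max\{\rho_0,\rho_1\}$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{LMH} Z.~Li, Y.~Mo, and F.~Hao, ``Game theoretical approach to
sequential hypothesis test with Byzantine sensors,'' in \emph{Proc. IEEE
Conf. Decision and Control}, 2019; arXiv:1909.02909.

\bibitem{WW} A.~Wald and J.~Wolfowitz, ``Optimum character of the
sequential probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~19,
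1948.

\bibitem{Berk} R.~H. Berk, ``Some asymptotic aspects of sequential
analysis,'' \emph{Ann. Statist.}, vol.~1, 1973.

\bibitem{Wald} A.~Wald, ``Sequential tests of statistical hypotheses,''
\emph{Ann. Math. Statist.}, vol.~16, 1945.

\bibitem{Farrell} R.~H. Farrell, ``Limit theorems for stopped random
walks,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\bibitem{YRM} J.~Yan, X.~Ren, and Y.~Mo, ``Sequential detection in
adversarial environments,'' in \emph{Proc. IEEE Conf. Decision and
Control}, 2017.

\bibitem{RYM} X.~Ren, J.~Yan, and Y.~Mo, ``Binary hypothesis testing with
Byzantine sensors: Fundamental tradeoff between security and efficiency,''
\emph{IEEE Trans. Signal Process.}, vol.~66, no.~6, 2018.

\bibitem{FBL} G.~Fellouris, E.~Bayraktar, and L.~Lai, ``Efficient
Byzantine sequential change detection,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, 2018; arXiv:1609.02661.

\bibitem{HHL} Y.-C. Huang, Y.-J. Huang, and S.-C. Lin, ``Asymptotic
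optimality in Byzantine distributed quickest change detection,''
arXiv:1909.02686.

\bibitem{LMH21} Z.~Li, Y.~Mo, and F.~Hao, ``Distributed sequential
hypothesis testing with Byzantine sensors,'' \emph{IEEE Trans. Signal
Process.}, vol.~69, 2021.

\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the
complexity of best-arm identification in multi-armed bandit models,''
\emph{J. Mach. Learn. Res.}, vol.~17, 2016.

\bibitem{ARR} S.~Agrawal, A.~Ram, and A.~Ramdas, ``On stopping times of
power-one sequential tests: Tight lower and upper bounds,''
arXiv:2504.19952.

\bibitem{FT} G.~Fellouris and A.~G. Tartakovsky, ``Multichannel sequential
detection---Part I: Non-i.i.d.\ data,'' arXiv:1601.03379.

\bibitem{Ville} J.~Ville, \emph{\'Etude critique de la notion de
collectif}. Gauthier-Villars, 1939.

\bibitem{Chernoff} H.~Chernoff, ``Sequential design of experiments,''
\emph{Ann. Math. Statist.}, vol.~30, 1959.

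\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques
and Applications}, 2nd~ed. Springer, 1998.

\bibitem{TNB} A.~Tartakovsky, I.~Nikiforov, and M.~Basseville,
\emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}.
CRC Press, 2014.

\end{thebibliography}

\end{document}
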